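# A Sharp Noise Threshold for Safe Navigation under Brownian Disturbances and White Sensor Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider an agent that seeks the minimum of a convex function $f_0$ in a bounded free space with smooth boundary. Its motion is perturbed by a Brownian disturbance with covariance $\Sigma\succ0$. It measures the gradient of the barrier potential $f_0-k^{-1}\log\beta$, with a bounded bias, in white noise with covariance $R\succ0$. We show that some causal controller avoids collisions with probability one if and only if $k^2\lambda_{\max}(\Sigma R)\le1$. When this inequality holds, continuous time stochastic gradient descent with an explicit constant gain is safe. When it fails, a map, unlimited memory and unlimited control effort do not suffice.

We also quantify the risk for isotropic disturbances and an uncertain initial position. Suppose that the sensor reports the direction of the nearest boundary, with a noise to signal ratio that is concave and nondecreasing in the distance. Then the smallest collision probability over a fixed horizon is, up to constant factors, the reciprocal of an explicit integral, and the memoryless law attains it. If the ratio is the distance divided by $\mu>1$, the disturbance has unit covariance and the control is updated with period $\delta$, the smallest probability is $\delta^{(\mu-1)/2+o(1)}$. The lower bounds follow from Hardy inequalities applied to the nonlinear filter.

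## I. Introduction

Artificial potentials steer a robot by adding a repulsive term, generated by the obstacles, to an attractive term whose minimum is the goal [1], [2]. The resulting controller has no memory and can often be evaluated from local measurements. The approach extends to goals given as the minimum of an unknown convex function [3]. Its spurious minima can be addressed with curvature corrections [4] or with injected noise [5].

Paternain and Ribeiro [6] asked whether these guarantees survive when the gradient of the potential is estimated from noisy local readings. Their collision avoidance result holds with probability one. It assumes undisturbed motion and a bounded estimate that, in every realization, drives the agent away from a nearby obstacle. Their sensor models call for a variance that vanishes sufficiently fast at the boundary, and their simulations use Gaussian errors whose standard deviation is proportional to the distance. This leaves two questions. How accurate must a sensor be for safety with probability one? And how much safety is lost by following the noisy gradient, instead of filtering the readings and planning?

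These questions also arise for stochastic control barrier functions. With exact state information, reciprocal barriers give safety with probability one, and Feller's test determines how strong the repulsion must be [7], [8]. With noisy measurements, the available guarantees hold with probability less than one and concern particular controllers [7], [9], [10]. Limits valid for all controllers are known for stabilization over communication channels [11], [12] and for the expected cost of sensor based policies [13], [14]. To our knowledge, none of these results determines when safety with probability one is possible.

We answer both questions for an agent subject to a Brownian disturbance and white sensor noise (Sections II and III).

1. For noisy gradients of the logarithmic barrier, safety with probability one is possible exactly when $k^2\lambda_{\max}(\Sigma R)\le1$. Stochastic gradient descent is safe on this whole range (Theorems 1 and 4).
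2. For isotropic disturbances, concave noise profiles and an uncertain initial position, no controller improves on the finite horizon collision probability of the memoryless law by more than a constant factor (Theorem 2, Section V).
3. The impossibility result holds for general sensors. One boundary point at which the signal is below an explicit level gives every controller a positive probability of collision. If this happens at all boundary points, every controller collides almost surely (Theorem 3, Section VI).
4. For linear profiles in the setting of item 2, we find the exact power of the sampling period at which the optimal risk decays (Theorem 5, Section VII).

The positive results use Lyapunov arguments of Feller type. The main contribution is the matching impossibility results. Their starting point is the identity of Mayer-Wolf and Zakai [15], by which the entropy of a filter grows with its Fisher information and decreases with the variance of the signal. Hardy's inequality [16] compares these two quantities near a boundary, and its sharp constant turns out to be the safety threshold. Entropy does not measure the small mass lost in collisions, so we replace it with a functional adapted to the sensor and prove a nonlinear Hardy inequality for that functional. The proof of the inequality uses the vector field method (see, e.g., [17]), and the final step resembles Nash's logarithmic estimate for heat kernels [18].

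## II. Problem Formulation

The free space of interest is the interior of a convex workspace from which finitely many disjoint convex obstacles have been removed. We use only the following properties.

**Assumption 1 (Free space).** The set $\mathcal F\subset\mathbb R^n$ is bounded, open and connected, with $C^3$ boundary.

Let $d(x)$ be the distance from $x$ to the complement of $\mathcal F$, and let $\mathbf n=\nabla d$. Fix $r>0$ so small that $d$ is $C^3$ on $\overline{\mathcal F}\cap\{d\le2r\}$ and its Laplacian satisfies $|\Delta d|\le1/(2r)$ there. Let $S$ bound the areas of the level sets $\{d=a\}$ for $0<a\le2r$.

**Assumption 2 (Objective and obstacle functions).** The functions $f_0$ and $\beta$ are $C^2$ on $\overline{\mathcal F}$. The objective $f_0$ has a unique minimum $x^*\in\mathcal F$. The function $\beta$ is positive in $\mathcal F$, and it vanishes on $\partial\mathcal F$ with nonzero gradient.

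The position $x_t\in\mathbb R^n$ and the accumulated reading $y_t\in\mathbb R^\ell$ satisfy

$$x_t=x_0+u_t+\Sigma^{1/2}B_t,\qquad y_t=\int_0^th(x_s)\,ds+W_t, \tag{1}$$

where $u_t$ is the commanded displacement. The disturbance represents motion that the agent cannot measure directly, such as slip or dead reckoning error.

**Assumption 3 (Noise and sensor).** The matrix $\Sigma$ is positive definite. The standard Brownian motions $B,W$ and the initial position $x_0\in\mathcal F$ are independent. The signal $h:\mathcal F\to\mathbb R^\ell$ is Borel, locally bounded and continuous almost everywhere.

Assumptions 1–3 are in force throughout.

**Definition 1 (Controller).** Let $\mathcal Y_t$ be generated by the readings up to time $t$ and an independent random seed. A controller is a $\mathcal Y_t$-adapted process $u_t$ with $u_0=0$ that is right continuous with left limits.

A controller may depend on $\mathcal F$, on $h$ and on the law of $x_0$. Its memory and speed are unrestricted, and it may jump. The collision time is

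$$\tau=\inf\{t\ge0:\ \inf\nolimits_{s\le t}d(x_s)=0\}.$$

A controller is *safe* if $P(\tau=\infty)=1$.

We use the standard weak formulation of the closed loop [19]. Under a reference measure $Q$, the processes $B$ and $y$ are Brownian motions, and $x_0$, $B$, $y$ and the seed are independent. For an event $E$ determined by time $t$,

$$P(E,\tau>t)=\mathbb E_Q[\Lambda_t;E,\tau>t],\qquad \Lambda_t=\exp\Big(\int_0^th(x_s)^Tdy_s-\frac12\int_0^t\|h(x_s)\|^2ds\Big). \tag{2}$$

By Girsanov's theorem, every solution of (1) has this law before collision.

Spatial integrals are over $\mathcal F$ unless indicated otherwise, and $|\cdot|$ denotes the volume of a set. The positive constants $c$ and $C$ may change from line to line.

## III. Sensor Model Examples

### A. Gradient of a logarithmic barrier

One of the potentials studied in [6] is $\phi_k=f_0-k^{-1}\log\beta$, with $k>0$. A noisy and biased reading of its gradient is

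$$dY_t=\big(\nabla\phi_k(x_t)+b(x_t)\big)dt+R^{1/2}dW_t, \tag{3}$$

where $R$ is positive definite and the bias $b$ is bounded. This is (1) with $h=R^{-1/2}(\nabla\phi_k+b)$ and $Y=R^{1/2}y$. A Taylor expansion at the nearest boundary point gives

$$\nabla\log\beta=\mathbf n/d+O(1)\quad\text{on }\{d<r\}. \tag{4}$$

### B. Circle fitting

In [6], the agent replaces each nearby obstacle by a tangent ball of some radius $\varrho$. The logarithmic gradient of the function that defines this ball is

$$\frac{2(d+\varrho)}{d^2+2\varrho d}\,\mathbf n=\frac{\mathbf n}{d}+\frac{\mathbf n}{d+2\varrho}.$$

If the radii are bounded away from zero, this differs from (4) by a bounded term. Omitting distant obstacles also produces a bounded error. Both approximations are therefore covered by the bias in (3).

### C. General noise profiles

Suppose that the direction $\mathbf n$ is measured with noise to signal ratio $\sigma(d)$. We model this by $h=\mathbf n/\sigma(d)+O(1)$, where the bounded term includes the attraction to the goal. The dependence on distance is placed in the signal because a state dependent noise intensity could be read exactly from the quadratic variation of $y$.

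**Definition 2 (Noise profile).** A noise profile is a continuous, concave, nondecreasing function $\sigma$ on $[0,r]$ that is positive on $(0,r]$. We set $\sigma(s)=\bar\sigma:=\sigma(r)$ for $s\ge r$. Its *safety integral* is

$$A(\sigma)=\int_0^r\exp\Big(\int_s^r\frac{da}{\sigma(a)}\Big)ds\in[r,\infty]. \tag{5}$$

For example, take $\sigma(s)=(s+\epsilon)/\mu$, where $\epsilon$ is a resolution limit. As $\epsilon\to0$, the integral is of order $\epsilon^{1-\mu}$ if $\mu>1$, of order $\log(1/\epsilon)$ if $\mu=1$, and bounded if $\mu<1$.

## IV. Safety of the Stochastic Potential

We start with the controller that follows the noisy gradient. The next lemma is a version of Feller's test.

**Lemma 1.** *Let $dx_t=F(x_t)dt+\sqrt2\,d\tilde B_t$ until collision, where $\tilde B$ is a standard Brownian motion and $F$ is locally bounded. Suppose that $F^T\mathbf n\ge1/\sigma(d)-H$ on $\{d<r\}$, for a noise profile $\sigma$ and some $H\ge0$. If $d(x_0)\ge\gamma>0$, then*

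$$P(\tau\le T)\le C(1+T)/A(\sigma),$$

*where $C$ depends only on $r,\bar\sigma,H,\gamma$.*

*Proof.* Let $M=H+1/(2r)$ and $e(s)=\exp\int_s^r(1/\sigma(a)-M)\,da$. Choose a smooth nonincreasing function $\chi$ that equals one on $[0,r/2]$ and vanishes near $r$. Put $v(s)=\int_s^r\chi e$ for $s\le r$, extend $v$ by zero, and let $V=v\circ d$. Since $v'\le0$, on $\{d<r\}$ we have

$$\Delta V+F^T\nabla V\le v''+v'\,(1/\sigma-M)=-\chi'e.$$

Concavity gives $\sigma(s)\ge s\bar\sigma/r$. Hence $-\chi'e$ and $v(\gamma)$ are bounded by a constant of the stated kind. Itô's formula, stopped when $d(x_t)=\epsilon$, yields $v(\epsilon)P(\tau\le T)\le C(1+T)$. The integrand in (5) is nonincreasing, so $v(0+)\ge e^{-Mr}A(\sigma)/2$. Letting $\epsilon\to0$ completes the proof. ∎

A large gain strengthens the repulsion, but it also feeds more sensor noise into the motion. The following choice balances the two effects:

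$$\nu=\sqrt{\lambda_{\max}(\Sigma R)},\qquad K=R^{-1/2}\Big(\nu I+\big(\nu^2I-R^{1/2}\Sigma R^{1/2}\big)^{1/2}\Big)R^{-1/2}. \tag{6}$$

If both covariances are multiples of the identity, $K$ is the ratio of the disturbance amplitude to the sensor noise amplitude.

**Theorem 1.** *Consider the sensor (3) with $k\nu\le1$. The controller $du_t=-K\,dY_t$ is safe for every initial law. If $b=0$, the time averaged distribution of the position converges weakly, almost surely, to the density proportional to $\beta^{1/(k\nu)}e^{-f_0/\nu}$.*

*Proof.* The matrix $K$ is positive definite and satisfies $KRK+\Sigma=2\nu K$. The closed loop is therefore

$$dx_t=-K(\nabla\phi_k+b)\,dt+(2\nu K)^{1/2}d\tilde B_t.$$

In the coordinates $(\nu K)^{-1/2}x$, the noise is $\sqrt2\,d\tilde B$ and the drift is $-\nabla\phi_k/\nu$ plus a bounded term. Assumptions 1 and 2 hold in these coordinates. By (4), the normal component of the drift is at least $1/(k\nu d)-H\ge1/d-H$ for some $H$. Lemma 1 applies with $\sigma(s)=s$, for which $A(\sigma)=\infty$. Conditioning on $x_0$ proves safety.

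If $b=0$, the process is a nonexploding elliptic diffusion on a connected domain, reversible for the finite measure $e^{-\phi_k/\nu}dx$. The ergodic theorem for such diffusions [20, Ch. 4] gives the last claim. ∎

When $k\nu=1$, the limiting density is proportional to $\beta e^{-kf_0}$, which concentrates at $x^*$ as $k$ grows. This is the sense in which a persistently disturbed agent reaches its goal. We make no claim about the speed of convergence.

## V. Optimal Collision Probability

We now bound the risk of every controller from below. In this section $\Sigma=I$.

Call a closed loop *regular* if $h$ is bounded, $x_0$ has a square integrable density, and $u$ changes only at the multiples of $1/j$ for some integer $j$. For regular loops we allow $x_0\notin\mathcal F$, in which case $\tau=0$. The next lemma reduces the problem to such loops.

**Lemma 2.** *Given a closed loop, let $h_j$ be bounded signals that converge to $h$ locally uniformly. Set $u^j_t=u_{\lfloor jt\rfloor/j}$ and $x^j_0=x_0+\xi/j$, where $\xi$ is independent and uniform on the unit ball. The resulting regular loops satisfy*

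$$P(\tau>T)\le\liminf_{j\to\infty}P^j(\tau^j>T).$$

*Proof.* See Appendix A. ∎

For a regular loop, define the unnormalized filter $p_t\ge0$ by

$$\int\psi\,p_t=\mathbb E_Q[\Lambda_t\psi(x_t)\mathbf 1_{\tau>t}\mid\mathcal Y_t]$$

for all bounded Borel $\psi$. By (2), its expected mass is the survival probability,

$$\mathbb E_Q\int p_t=P(\tau>t). \tag{7}$$

**Lemma 3.** *Let $w\ge0$ be left continuous on $(0,\infty)$, with $w(a)\le Ca^{q-2}$ for some $q\in(1,2]$. Set $w(0)=0$ and $\Psi(p)=\int_0^p(p-a)w(a)\,da$. Let $\omega\ge0$ be smooth and bounded with bounded derivatives, and put $\omega_t=\omega(\cdot-u_t)$. Between the sampling times of a regular loop,*

$$d\int\omega_t\Psi(p_t)=\frac12\Big(\int\Psi(p_t)\Delta\omega_t-D_t\Big)dt+dM_t, \tag{8}$$

*where $M$ is a continuous $Q$-martingale and*

$$D_t=\int\omega_t\,w(p_t)\big(\|\nabla p_t\|^2-\|h\|^2p_t^2\big). \tag{9}$$

*At a sampling time, $\int\omega_t\Psi(p_t)$ does not increase.*

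*Proof.* See Appendix A. ∎

With $\omega=1$, the control does not appear in (8). The controller can translate the filter, but translation does not change its shape. Any lower bound on (9) thus constrains all controllers at once. The following inequality provides one.

**Lemma 4 (Nonlinear Hardy inequality).** *Let $\sigma$ be a Lipschitz noise profile with $\sigma(0)>0$. Every $s\in H^1_0(\mathcal F)$ with $0\le s\le r$ satisfies*

$$\int_{\{d<r\}}\Big(\frac{\|\nabla s\|^2}{\sigma(s)}-\frac{\sigma(s)}{\sigma(d)^2}\Big)\ge-\frac{2rS}{\bar\sigma}. \tag{10}$$

*Proof.* Write $\sigma$ and $\sigma'$ without an argument for their values at $d(x)$. By concavity, $e:=\sigma-d\sigma'\ge0$ and $\sigma(s)\le e+\sigma's$. Consider the Lipschitz vector field $\xi=(1-d/r)\mathbf n/\sigma$ on $\{d<r\}$, extended by zero. Since $|\Delta d|\le1/(2r)$, on $\{d<r\}$ we have

$$-\operatorname{div}\xi\ge\frac1{2r\sigma}+\Big(1-\frac dr\Big)\frac{\sigma'}{\sigma^2}.$$

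Use $\|\nabla s\|^2/\sigma(s)\ge2\xi^T\nabla s-\sigma(s)\|\xi\|^2$ and integrate by parts. The left side of (10) is at least

$$\int_{\{d<r\}}\Big(-2s\operatorname{div}\xi-(e+\sigma's)\frac{1+(1-d/r)^2}{\sigma^2}\Big)\ge\int_{\{d<r\}}\Big(s\Big[\frac1{r\sigma}-\frac{d^2\sigma'}{r^2\sigma^2}\Big]-\frac{2e}{\sigma^2}\Big).$$

The bracket is nonnegative because $d\sigma'\le\sigma$ and $d\le r$. The quantity $e/\sigma^2$ is the derivative of $a/\sigma(a)$ at $a=d$. By the coarea formula, its integral is at most $Sr/\bar\sigma$. ∎

The right side of (10) does not depend on how small $\sigma$ is near the boundary. This uniformity allows us to recover the safety integral up to a constant factor.

**Lemma 5.** *Consider a regular loop with $\|h\|\le1/\sigma(d)$, where $\sigma$ is as in Lemma 4. Suppose that $p_0\ge\gamma$ on a subset of $\mathcal F$ of volume at least $\gamma>0$. Then, for every $T>0$,*

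$$P(\tau\le T)\ge c/A(\sigma).$$

*The constant $c>0$ is a continuous function of $r,S,|\mathcal F|,\bar\sigma,\gamma,T$ and the first Dirichlet eigenvalue $\lambda_1$ of $-\Delta$ on $\mathcal F$.*

*Proof.* For a level $\theta>0$ to be chosen, let $\rho(s)=\theta\exp\int_r^s da/\sigma(a)$ for $s\ge0$. Define

$$\Psi(p)=\int_0^\infty\Big(\frac p{\rho(s)}-1\Big)_+ds,\qquad\Phi(p)=\int_0^\infty\min\Big\{\frac p{\rho(s)},1\Big\}ds.$$

Write $g(p)=\log_+(p/\theta)$ and $N=(A(\sigma)+\bar\sigma)/\theta$. Since $\rho(s)=\theta e^{(s-r)/\bar\sigma}$ for $s\ge r$, direct integration gives

$$\Psi(p)+\Phi(p)=Np,\qquad\bar\sigma g\le\Phi\le\bar\sigma g+r+\bar\sigma. \tag{11}$$

The substitution $a=\rho(s)$ shows that $\Psi$ has the form required in Lemma 3, with the bounded function

$$w(a)=a^{-2}\sigma(\rho^{-1}(a))\,\mathbf 1_{a>\rho(0)}.$$

We first bound (9) with $\omega=1$. For almost every $t$, the function $s=\rho^{-1}(\max\{p_t,\rho(0)\})$ belongs to $H^1_0(\mathcal F)$ and satisfies

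$$w(p_t)\|\nabla p_t\|^2=\frac{\|\nabla s\|^2}{\sigma(s)},\qquad w(p_t)p_t^2\le\sigma(s),\qquad s=\min\{s,r\}+\bar\sigma g(p_t).$$

Apply Lemma 4 to $\min\{s,r\}$, and use $\sigma(s)\|h\|^2\le1/\bar\sigma$ on $\{d\ge r\}$. With $C_0=(2rS+|\mathcal F|)/\bar\sigma$, the Poincaré and Cauchy–Schwarz inequalities give

$$D_t\ge\bar\sigma\int\|\nabla g(p_t)\|^2-C_0\ge\frac{\bar\sigma\lambda_1}{|\mathcal F|}\Big(\int g(p_t)\Big)^2-C_0. \tag{12}$$

Next take expectations in Lemma 3 and substitute $\Psi=Np-\Phi$. By (7), for $t\le T$,

$$\mathbb E_Q\int\Phi(p_t)\ge\int\Phi(p_0)-NP(\tau\le T)+\frac12\int_0^t\mathbb E_QD_{t'}\,dt'. \tag{13}$$

Let $m(t)=\mathbb E_Q\int g(p_t)$, which is at most $1/\theta$. Combining (11)–(13) with Jensen's inequality yields

$$m(t)\ge m_*+\lambda\int_0^tm(t')^2dt',\qquad m_*=m(0)-C_1-\frac N{\bar\sigma}P(\tau\le T), \tag{14}$$

where $\lambda=\lambda_1/(2|\mathcal F|)$ and $C_1=((r+\bar\sigma)|\mathcal F|+C_0T/2)/\bar\sigma$. Neither constant depends on $\theta$.

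If $m_*>0$, the right side $z(t)$ of the inequality in (14) is finite and satisfies $z'\ge\lambda z^2$. Integrating $(-1/z)'\ge\lambda$ gives $m_*\le1/(\lambda T)$. This bound also holds if $m_*\le0$.

Finally, $m(0)\ge\gamma\log(\gamma/\theta)$. Choose $\theta$ so that this lower bound equals $C_1+1/(\lambda T)+1$. Then

$$P(\tau\le T)\ge\frac{\bar\sigma}N=\frac{\theta\bar\sigma}{A(\sigma)+\bar\sigma},$$

and the claim follows from $A(\sigma)\ge r$. ∎

We can now compare the stochastic potential with all other controllers.

**Theorem 2.** *Let $\Sigma=I$, let $\sigma$ be a noise profile, and fix $H\ge0$ and $\gamma,T>0$. Suppose that $x_0$ has a density that is at least $\gamma$ on a ball of radius $\gamma$ and vanishes where $d<\gamma$. There are constants $c,C>0$, depending only on $\mathcal F,r,\bar\sigma,H,\gamma,T$, with the following properties.*

*(i) If $\|h\|\le1/\sigma(d)+H$ on $\mathcal F$, every controller satisfies $P(\tau\le T)\ge c/A(\sigma)$.*

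*(ii) If $\ell=n$ and $h^T\mathbf n\ge1/\sigma(d)-H$ on $\{d<r\}$, the controller $du_t=dy_t$ satisfies $P(\tau\le T)\le C/A(\sigma)$.*

*Proof.* Part (ii) is Lemma 1. For (i), the function $\tilde\sigma=\sigma/(1+H\sigma)$ is a noise profile, and $\|h\|\le1/\tilde\sigma(d)$. Define

$$\sigma_j(s)=\tilde\sigma(s+1/j),\qquad h_j=h\,\tilde\sigma(d)/\sigma_j(d). \tag{15}$$

Each $\sigma_j$ satisfies the hypotheses of Lemma 4, with $\sigma_j(r)=\tilde\sigma(r)$ and $A(\sigma_j)\le e^{Hr}A(\sigma)$. Moreover, $\|h_j\|\le1/\sigma_j(d)$ and $h_j\to h$ locally uniformly. For large $j$, the density of $x_0^j$ is at least $\gamma$ on a ball of radius $\gamma/2$. Lemma 5 therefore gives a bound that is uniform in $j$, and Lemma 2 transfers it to the original loop. ∎

Both parts apply to the sensors of Section III-C. For these sensors the optimal risk is of order $1/A(\sigma)$, and filtering and planning can improve on the memoryless law by at most a constant factor.

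The theorem also tells how fast the noise must vanish. If $\sigma(s)\le s$ for all $s$, then $A(\sigma)=\infty$. Otherwise, concavity gives $\sigma(s)\ge s/\mu$ near zero for some $\mu<1$, so $A(\sigma)<\infty$. The linear scaling used in the simulations of [6] is thus the critical one, and its slope decides whether safety is possible. The case $\Sigma=\varsigma^2I$ follows by rescaling time, which replaces $\sigma$ by $\varsigma\sigma$ and the unit gain by $\varsigma$.

## VI. The Threshold for Safety with Probability One

The next result allows general sensors, anisotropic disturbances and an exactly known initial position. Call $\bar x\in\partial\mathcal F$ a *weak point* if

$$\limsup_{x\to\bar x}\ d(x)\|h(x)\|<\sqrt{\mathbf n(\bar x)^T\Sigma\,\mathbf n(\bar x)}. \tag{16}$$

**Theorem 3.** *(i) If there is a weak point, then $P(\tau\le T)>0$ for every controller, every initial law and every $T>0$.*

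*(ii) If every boundary point is weak, there are $c,C>0$ such that $P(\tau>t)\le Ce^{-ct}$ for every controller, every initial law and every $t\ge0$.*

*Proof.* The change of coordinates $\Sigma^{-1/2}x$ divides the distance to the boundary near $\bar x$ by $\sqrt{\mathbf n(\bar x)^T\Sigma\,\mathbf n(\bar x)}+o(1)$. It therefore suffices to treat $\Sigma=I$. See Appendices B and C. ∎

Condition (16) is unchanged if bounded signals are appended to $h$. In particular, adding a position sensor with white noise of any positive intensity does not remove a weak point.

Combining this theorem with Theorem 1 gives the exact threshold.

**Theorem 4.** *Consider the sensor (3) and any initial law. A safe controller exists if and only if*

$$k^2\lambda_{\max}(\Sigma R)\le1. \tag{17}$$

*In that case, the controller $du_t=-K\,dY_t$ with the gain (6) is safe. If $k^2\lambda_{\min}(\Sigma R)>1$, every controller collides almost surely.*

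*Proof.* Sufficiency is Theorem 1. By (4), $d\|h\|$ converges to $k^{-1}\sqrt{\mathbf n^TR^{-1}\mathbf n}$ at each boundary point. Such a point is weak exactly when

$$\mathbf n^TR^{-1}\mathbf n<k^2\,\mathbf n^T\Sigma\,\mathbf n. \tag{18}$$

If (17) fails, some unit vector $\mathbf n$ satisfies (18). This vector is the inward normal at any point that minimizes $\mathbf n^Tx$ over $\overline{\mathcal F}$, so Theorem 3(i) applies. If $k^2\lambda_{\min}(\Sigma R)>1$, all unit vectors satisfy (18), and Theorem 3(ii) applies. ∎

The threshold does not involve the number of obstacles, their curvature or the objective. It is also independent of the bias, so the local approximations of Section III-B do not move it.

## VII. Sampled Controllers

The safe controllers above pass white noise directly to the position. An implementation accumulates the readings over a period $\delta$ and then takes a step, as in the discrete update of [6]. Collisions can then occur between updates. The next theorem determines their probability.

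**Theorem 5.** *Let $\Sigma=I$, and let $x_0$ and $T$ be as in Theorem 2. Suppose that $h=\mu\mathbf n/d+O(1)$ on $\{d<r\}$ with $\mu>1$, and that $h$ is bounded elsewhere. Let $\mathcal R(\delta)$ be the infimum of $P(\tau\le T)$ over all controllers that change only at the multiples of $\delta$. Then*

$$\mathcal R(\delta)=\delta^{(\mu-1)/2+o(1)}\qquad\text{as }\delta\to0.$$

*The exponent is attained by the update $u_{(i+1)\delta}=u_{i\delta}+y_{(i+1)\delta}-y_{i\delta}$.*

*Proof.* See Appendix D. ∎

For $\mu<1$, Theorem 2 bounds the risk away from zero at all sampling rates. The threshold thus also separates sensors for which faster control makes the risk vanish from sensors for which it does not.

## VIII. Conclusions

We studied an agent that navigates under a Brownian disturbance with a white noise sensor. For noisy gradients of a logarithmic barrier, we found the exact condition under which safety with probability one is possible, and stochastic gradient descent is safe whenever any controller is. For isotropic disturbances, concave noise profiles and an uncertain initial position, the memoryless law also minimizes the finite horizon risk up to a constant factor. We have not determined the optimal risk for nonconcave profiles, nor the thresholds for agents with inertia or for controls restricted to finite variation.

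## Appendix

### A. Proofs of Lemmas 2 and 3

*Proof of Lemma 2.* Construct all loops on the same reference space. On $\{\tau>T\}$, the path up to time $T$ lies in a compact subset of $\mathcal F$. Since $x^j_t-x_{\lfloor jt\rfloor/j}\to0$ uniformly, the paths $x^j$ eventually lie in a common compact subset of $\mathcal F$. In particular, $\tau^j>T$ for large $j$.

We have $x_t^j\to x_t$ at every continuity time of $u$. Under $Q$, the variable $x_t$ has a density for $t>0$, because $B$ is independent of $x_0$ and $u$. Hence $x_t$ almost surely avoids the discontinuities of $h$ for almost every $t$. Bounded convergence gives

$$\int_0^T\|h_j(x_t^j)-h(x_t)\|^2dt\to0\quad\text{on }\{\tau>T\}.$$

It follows that $\Lambda^j_T\to\Lambda_T$ in probability on this event. Fatou's lemma and (2) complete the proof. ∎

*Proof of Lemma 3.* Between sampling times, the position is a Brownian motion killed at $\partial\mathcal F$. Since $h$ is bounded, the filter is the variational solution of the Zakai equation [21], [22]

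$$dp_t=\tfrac12\Delta p_t\,dt+p_th^Tdy_t,\qquad p_t|_{\partial\mathcal F}=0.$$

This solution is continuous in $L^2(\mathcal F)$, belongs to $H^1_0(\mathcal F)$ for almost every $t$, and satisfies

$$\mathbb E_Q\Big[\sup_{t\le T}\|p_t\|_2^2+\int_0^T\|\nabla p_t\|_2^2dt\Big]<\infty.$$

Suppose first that $w$ is bounded. Itô's formula for variational solutions applies to integral functionals whose integrand has $\Psi(0)=\Psi'(0)=0$ and a bounded, left continuous second derivative [23, Theorem 3.1 and Section 4]. The weight $\omega_t$ is fixed within a sampling interval. An integration by parts then gives (8), with $dM_t=\big(\int\omega_t\Psi'(p_t)p_th\big)^Tdy_t$.

For general $w$, apply this result to $\min\{w,i\}$ and let $i\to\infty$. The functions $\Psi$, $p\Psi'$ and $p^2w$ are bounded by $C(1+p^2)$. All terms except the gradient term therefore converge in $L^1(Q)$, by dominated convergence and the Burkholder–Davis–Gundy inequality. The gradient term converges monotonically, and the identity shows that its limit is integrable.

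At a sampling time, $p_t$ and $\omega_t$ are translated by the same vector, and $p_t$ is restricted to $\mathcal F$. Since $\Psi\ge0$ and $\Psi(0)=0$, the integral cannot increase. ∎

### B. Proof of Theorem 3(i)

We use the classical Hardy inequality for bounded $C^2$ domains [16]:

$$\int\frac{v^2}{d^2}\le4\int\|\nabla v\|^2+C\int v^2,\qquad v\in H_0^1(\mathcal F). \tag{19}$$

Let $\mathcal B_a$ be the ball of radius $a$ centered at the weak point. Choose $\epsilon>0$ and $\mu\in(0,1)$ with $\|h\|\le\mu/d$ on $\mathcal F\cap\mathcal B_{4\epsilon}$. Fix $1<q<\min\{2,1/\mu\}$. Let $\chi$ be a smooth function with values in $[0,1]$, equal to one on $\mathcal B_{2\epsilon}$ and supported in $\mathcal B_{3\epsilon}$.

We work with the regular loops of Lemma 2, taking $h_j=h\mathbf 1_{\|h\|\le j}$. Let $p_t$ be the filter of the $j$th loop, and set

$$\omega=\chi^2,\qquad\zeta=\min\{T,\inf\{t:\|u^j_t\|>\epsilon\}\}.$$

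The constants below may depend on the original controller and initial law, but not on $j$ or $\theta$.

*Step 1: an upper bound on $D_t$.* For $0<\theta\le1/2$, apply Lemma 3 with $w(a)=a^{-2}\min\{a/\theta,1\}^q$. Put

$$N=\int_0^\infty w(a)\,da<\infty,\qquad\Phi(p)=Np-\Psi(p)=\int_0^\infty\min\{p,a\}w(a)\,da.$$

Direct integration shows that $0\le\Phi(p)\le2+\log(1/\theta)+p$.

Under $P^j$, the process $x^j_t-u^j_t=x_0^j+B_t$ is a Brownian motion. Apply Itô's formula to $\omega(x_0^j+B_t)$, stopped at $\min\{\zeta,\tau^j\}$. Since $0\le\omega\le1$,

$$\mathbb E_Q\int\omega_\zeta p_\zeta\ge\int\omega p_0+\frac12\mathbb E_Q\int_0^\zeta\!\!\int p_t\Delta\omega_t\,dt-P^j(\tau^j\le T).$$

Multiply this inequality by $N$ and subtract it from the expectation of (8) stopped at $\zeta$. The bound on $\Phi$ and the bound on the expected mass give

$$\frac12\mathbb E_Q\int_0^\zeta D_t\,dt\le NP^j(\tau^j\le T)+C\log(1/\theta). \tag{20}$$

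*Step 2: a lower bound on $D_t$.* Let $g=\log_+(p_t/\theta)$ and $v=\min\{p_t/\theta,1\}^{q/2}$. Then

$$D_t=\int\omega_t\big(\|\nabla g\|^2+4q^{-2}\|\nabla v\|^2-\|h_j\|^2v^2\big).$$

The gradient terms are finite for almost every $t$, so $\chi(\cdot-u_t^j)v\in H^1_0(\mathcal F)$. For $t<\zeta$, the weight $\omega_t$ is supported in $\mathcal B_{4\epsilon}$ and equals one on $\mathcal B_\epsilon$. Apply (19) to $\chi(\cdot-u_t^j)v$. Since $\mu<1/q$ and $v\le1$, Young's inequality gives

$$\int\omega_t\|h_j\|^2v^2\le4q^{-2}\int\omega_t\|\nabla v\|^2+C.$$

Extend $g$ by zero outside $\mathcal F$. It vanishes on $\mathcal B_\epsilon\setminus\mathcal F$, which has positive volume. The Poincaré inequality on $\mathcal B_\epsilon$ therefore yields

$$D_t\ge c\int_{\mathcal B_\epsilon}g^2-C\qquad\text{for almost every }t<\zeta. \tag{21}$$

*Step 3: the filter reaches the weak point.* We show that, for some $\gamma>0$ and all large $j$,

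$$\mathbb E_Q\int_0^\zeta\big|\{p_t\ge\gamma\}\cap\mathcal B_\epsilon\big|\,dt\ge\gamma. \tag{22}$$

Choose a connected open set $U$, with compact closure in $\mathcal F$, that meets $\mathcal B_{\epsilon/2}$ and contains $x_0$ with positive probability. Let $\epsilon'=\min\{\epsilon,\operatorname{dist}(U,\partial\mathcal F)\}/5$. By right continuity, there is $t_1\in(0,T/2)$ such that $\sup_{t\le2t_1}\|u_t\|\le\epsilon'$ with positive $Q$-probability. Independently, and with positive probability, $x_0+B_t$ stays in $U$ during $[0,2t_1]$ and in $\mathcal B_{\epsilon/2}$ during $[t_1,2t_1]$. Let $G$ be the intersection of these two events.

On $G$, for $j>1/\epsilon'$, we have $\zeta>2t_1$. Moreover, $x_t^j$ stays in a fixed compact subset of $\mathcal F$ until time $2t_1$, and it lies in $\mathcal B_\epsilon$ during $[t_1,2t_1]$. The signals are uniformly bounded on that compact set. Doob's inequality therefore gives $\gamma_1>0$ such that

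$$Q\big(G,\ \inf\nolimits_{t\le2t_1}\Lambda_t^j\ge\gamma_1\big)\ge Q(G)/2.$$

For $t\in[t_1,2t_1]$, let $\tilde p_t$ be the density of $Q(x_t^j\in\cdot\,,\tau^j>t,\Lambda^j_t\ge\gamma_1\mid\mathcal Y_t)$. Since $B$ is independent of $\mathcal Y_t$ under $Q$,

$$p_t\ge\gamma_1\tilde p_t,\qquad\tilde p_t\le(2\pi t_1)^{-n/2},\qquad\mathbb E_Q\Big[\mathbf 1_{\zeta>t}\int_{\mathcal B_\epsilon}\tilde p_t\Big]\ge\frac{Q(G)}2.$$

With $\gamma_2=Q(G)/(4|\mathcal B_\epsilon|)$, it follows that

$$\mathbb E_Q\big[\mathbf 1_{\zeta>t}\,|\{p_t\ge\gamma_1\gamma_2\}\cap\mathcal B_\epsilon|\big]\ge(2\pi t_1)^{n/2}Q(G)/4.$$

Integrating over $[t_1,2t_1]$ proves (22).

*Step 4: conclusion.* For $\theta<\gamma$, inequalities (20)–(22) imply

$$c\log^2(\gamma/\theta)\le NP^j(\tau^j\le T)+C\log(1/\theta).$$

Fix $\theta$ so small that the left side exceeds $C\log(1/\theta)+1$. Then $P^j(\tau^j\le T)\ge1/N$ for all large $j$. Lemma 2 gives $P(\tau\le T)\ge1/N>0$. ∎

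### C. Proof of Theorem 3(ii)

By compactness of the boundary, there are $\mu\in(0,1)$ and constants $H,C$ such that $\|h\|\le\mu/d+H$ and $\|h\|^2\le\mu^2/d^2+C$. Use the signals (15) with $\sigma(s)=s/\mu$, whose safety integral is finite. We claim that every regular loop with one of these signals satisfies

$$P(\tau\le2)\ge c_0, \tag{23}$$

where $c_0>0$ is independent of $j$, the controller and the initial density.

Fix $1<q<\min\{2,1/\mu\}$. Let $I_t=\int p_t^q$ and $v=p_t^{q/2}$. Lemma 3 shows that $v\in H_0^1(\mathcal F)$ for almost every $t$. Together with (19), it bounds the drift of $I_t$ as

$$\frac{q(q-1)}2\int\big(\|h_j\|^2v^2-4q^{-2}\|\nabla v\|^2\big)\le CI_t-c\|\nabla v\|_2^2.$$

The Gagliardo–Nirenberg inequality for the norms $\|\nabla v\|_2$, $\|v\|_2$ and $\|v\|_{2/q}$ reads

$$\|\nabla v\|_2^2\ge c\,I_t\big(\|p_t\|_q/\|p_t\|_1\big)^\alpha,\qquad\alpha=\frac{2q}{n(q-1)}.$$

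Apply Itô's formula to the increasing concave function $(I_t+\eta)^{1/q}$. The second order term and the jumps are nonpositive. Take expectations and let $\eta\to0$. For $Z(t)=\mathbb E_Q\|p_t\|_q$ and all $t_1<t_2$, we obtain

$$Z(t_2)-Z(t_1)\le\int_{t_1}^{t_2}\Big(CZ-c\,\mathbb E_Q\frac{\|p_t\|_q^{1+\alpha}}{\|p_t\|_1^\alpha}\Big)dt\le\int_{t_1}^{t_2}\big(CZ-cZ^{1+\alpha}\big)dt.$$

The quotient is taken to be zero when $p_t=0$. The last step uses Hölder's inequality and $\mathbb E_Q\|p_t\|_1\le1$. Comparison with the corresponding differential equation gives $Z(1)\le C_2$, whatever the value of $Z(0)$.

Let $\bar p=p_1/\|p_1\|_1$, which is the conditional density of $x_1$ given $\mathcal Y_1$ and $\tau>1$. By (2), $\mathbb E_P[\|\bar p\|_q;\tau>1]=Z(1)$. Hence either $P(\tau\le1)\ge1/2$, or the event $\{\tau>1,\|\bar p\|_q\le4C_2\}$ has probability at least $1/4$.

On that event, the set $\{\bar p\ge1/(2|\mathcal F|)\}$ carries at least half of the mass of $\bar p$. By Hölder's inequality, its volume is at least $(8C_2)^{-q/(q-1)}$. Conditionally on $\mathcal Y_1$ and $\tau>1$, the remaining evolution is a regular loop with initial density $\bar p$. Lemma 5 gives it a uniformly positive probability of collision within one unit of time. This proves (23).

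Conditioning at the times $2,4,\dots$ yields $P^j(\tau^j>2i)\le(1-c_0)^i$. Lemma 2 completes the proof. ∎

### D. Proof of Theorem 5

Put $L=\log(1/\delta)$ and let $\delta$ be small. A Brownian motion moves farther than $L\sqrt\delta$ within one period with probability at most $Ce^{-cL^2}$. This is smaller than every power of $\delta$ as $\delta\to0$.

*Lower bound.* Let $\epsilon=\sqrt\delta/L$, and let $\tau_\epsilon$ be the collision time for the smaller free space $\{d>\epsilon\}$. The distance function of this set is $d-\epsilon$. The geometric quantities in Lemma 5 are controlled uniformly for small $\epsilon$. The profile $\sigma(s)=(s+\epsilon)/\mu$ has $A(\sigma)\le C\epsilon^{1-\mu}$, so Theorem 2(i) gives

$$P(\tau_\epsilon\le T/2)\ge c\,\epsilon^{\mu-1}. \tag{24}$$

Let $J_\epsilon(x)$ be the probability that a Brownian motion started at $x$ meets $\{d\le\epsilon\}$ during $[0,\delta)$, and define $J_0$ in the same way. We claim that

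$$J_\epsilon(x)\le CJ_0(x)+Ce^{-cL^2}\qquad\text{for all }x. \tag{25}$$

This is immediate if $x\notin\mathcal F$ or $d(x)>2L\sqrt\delta$. In the remaining case, suppose that $\|B_t\|\le L\sqrt\delta$ throughout the period. The signed distance of $x+B_t$ to the boundary then differs from $d(x)+\mathbf n(x)^TB_t$ by at most $CL^2\delta\le\epsilon$. Let $\Gamma$ be the standard Gaussian tail. The reflection principle gives

$$J_\epsilon(x)\le2\Gamma\Big(\frac{d(x)-2\epsilon}{\sqrt\delta}\Big)+Ce^{-cL^2},\qquad J_0(x)\ge2\Gamma\Big(\frac{d(x)+\epsilon}{\sqrt\delta}\Big)-Ce^{-cL^2}.$$

The two arguments differ by $3/L$ and are at most $2L+1$. Since $-\Gamma'(z)/\Gamma(z)\le1+z_+$, the ratio of the two tails is bounded. This proves (25).

The control is constant within each period. Evaluate (25) at $x_{i\delta}$, take expectations on $\{\tau_\epsilon\ge i\delta\}$, and sum over $i\delta\le T/2$. The events $\{\tau_\epsilon\ge i\delta,\ \tau<(i+1)\delta\}$ are disjoint, so

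$$P(\tau_\epsilon\le T/2)\le CP(\tau\le T)+C\delta^{-1}e^{-cL^2}.$$

Together with (24), this gives $\mathcal R(\delta)\ge c(\sqrt\delta/L)^{\mu-1}$.

*Upper bound.* Fix $0<a<\mu-1$ and $0<\eta<1/2$, and now put $\epsilon=\delta^\eta$. Let $V\in C^3(\mathcal F)$ be positive and equal to $d^{-a}$ on $\{d<r\}$. On $\mathcal F$,

$$\Delta V+h^T\nabla V=a(a+1-\mu)d^{-a-2}+O(d^{-a-1}). \tag{26}$$

Suppose that $x=x_{i\delta}$ satisfies $d=d(x)\ge\epsilon$. Let $G_i$ be the event that the increments of $B$ and $W$ stay below $L\sqrt\delta$ in norm throughout the next period. Let $\xi$ be the sum of their increments over that period. On $G_i$, no collision occurs during the period or the step that ends it, and

$$x_{(i+1)\delta}-x=\xi+\delta h(x)+\delta\,O\big(1+L\sqrt\delta/d^2\big).$$

This displacement is $O(L\sqrt\delta)=o(d)$. By rotational symmetry, $\mathbb E[\xi;G_i]=0$ and $\mathbb E[\xi\xi^T;G_i]=2\delta(1-o(1))I$.

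Expand $V$ to second order. The remainder is $O(L^3\delta^{3/2}d^{-a-3})$, and $L^3\sqrt\delta/\epsilon\to0$. Conditionally on the past, (26) therefore gives

$$\mathbb E[V(x_{(i+1)\delta});G_i]\le V(x)+\delta\Big(\big(a(a+1-\mu)+o(1)\big)d^{-a-2}+Cd^{-a-1}\Big)\le V(x)+C\delta,$$

uniformly for $d\ge\epsilon$.

Stop the sampled process when it enters $\{d<\epsilon\}$ or when some $G_i$ fails. Summing the last inequality shows that the first alternative occurs by time $T$ with probability at most $C\epsilon^a$. The second has probability at most $C\delta^{-1}e^{-cL^2}$. Thus $P(\tau\le T)\le C\delta^{a\eta}$. Letting $a\uparrow\mu-1$ and $\eta\uparrow1/2$ completes the proof. ∎

## References

[1] O. Khatib, "Real-time obstacle avoidance for manipulators and mobile robots," *Int. J. Robot. Res.*, vol. 5, 1986.

[2] D. E. Koditschek and E. Rimon, "Robot navigation functions on manifolds with boundary," *Adv. Appl. Math.*, vol. 11, 1990.

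[3] S. Paternain, D. E. Koditschek, and A. Ribeiro, "Navigation functions for convex potentials in a space with convex obstacles," arXiv:1605.00638.

[4] H. Kumar, S. Paternain, and A. Ribeiro, "Navigation of a quadratic potential with ellipsoidal obstacles," arXiv:1908.08509.

[5] K. Elamvazhuthi, "Noise-induced navigation in non-convex domains and compact manifolds," arXiv:2610.10949.

[6] S. Paternain and A. Ribeiro, "Stochastic artificial potentials for online safe navigation," arXiv:1701.00033.

[7] A. Clark, "Control barrier functions for stochastic systems," *Automatica*, vol. 130, 2021.

[8] O. So, A. Clark, and C. Fan, "Almost-sure safety guarantees of stochastic zero-control barrier functions do not hold," arXiv:2312.02430.

[9] R. Lin and M. Egerstedt, "Stochastic control barrier functions under state estimation: From Euclidean space to Lie groups," arXiv:2601.16198.

[10] J. Zhao, Z. Cai, and X. Yin, "Output-feedback safe control of discrete-time stochastic systems with chance constraints," arXiv:2604.12956.

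[11] G. N. Nair and R. J. Evans, "Stabilizability of stochastic linear systems with finite feedback data rates," *SIAM J. Control Optim.*, vol. 43, 2004.

[12] J. H. Braslavsky, R. H. Middleton, and J. S. Freudenberg, "Feedback stabilization over signal-to-noise ratio constrained channels," *IEEE Trans. Autom. Control*, vol. 52, 2007.

[13] A. Majumdar, Z. Mei, and V. Pacelli, "Fundamental limits for sensor-based robot control," arXiv:2202.00129.

[14] V. Pacelli and E. A. Theodorou, "Fundamental limits for sensor-based control via the Gibbs variational principle," arXiv:2603.18454.

[15] E. Mayer-Wolf and M. Zakai, "On a formula relating the Shannon information to the Fisher information for the filtering problem," in *Filtering and Control of Random Processes*, Springer, 1984.

[16] H. Brezis and M. Marcus, "Hardy's inequalities revisited," *Ann. Scuola Norm. Sup. Pisa Cl. Sci.*, vol. 25, 1997.

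[17] G. Barbatis, S. Filippas, and A. Tertikas, "A unified approach to improved $L^p$ Hardy inequalities with best constants," *Trans. Amer. Math. Soc.*, vol. 356, 2004.

[18] J. Nash, "Continuity of solutions of parabolic and elliptic equations," *Amer. J. Math.*, vol. 80, 1958.

[19] W. H. Fleming and E. Pardoux, "Optimal control for partially observed diffusions," *SIAM J. Control Optim.*, vol. 20, 1982.

[20] R. G. Pinsky, *Positive Harmonic Functions and Diffusion*. Cambridge University Press, 1995.

[21] E. Pardoux, "Stochastic partial differential equations and filtering of diffusion processes," *Stochastics*, vol. 3, 1979.

[22] N. V. Krylov and T. Wang, "Filtering partially observable diffusions up to the exit time from a domain," *Stochastic Process. Appl.*, vol. 121, 2011.

[23] N. V. Krylov, "A relatively short proof of Itô's formula for SPDEs and its applications," *Stoch. Partial Differ. Equ. Anal. Comput.*, vol. 1, 2013; arXiv:1208.3709.
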